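# From AdamW to Square-Root Regression: An Exact Implicit Objective at Every Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We identify the function that mini-batch AdamW minimizes in linear regression with Gaussian data. It is the *root* mean square error plus a strictly convex, separable penalty on a cube. For every batch size, covariance and positive weight decay, and all fixed $\beta_1\le\beta_2$, we prove global convergence to its minimizer, with mean-square error of the order of the learning rate. The description is exact when the stabilizer $\epsilon$ is zero, and the limit moves by $O(\epsilon)$ for small $\epsilon>0$. As a consequence, there is a sharp weight-decay threshold below which the bias of AdamW vanishes together with the label noise.

## 1 Introduction

AdamW [12, 13] applies weight decay outside the adaptive normalization, so the decay cannot be read as the gradient of a penalty. Xie and Li [17] asked whether the method optimizes any objective, and which solution it selects. They answered for exact gradients, assuming that the iterates converge. To our knowledge, the literature leaves the question open for mini-batches and fixed averaging parameters, even for least squares. We settle it for Gaussian data.

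We study the regression problem

$$
\min_{\theta\in\mathbb R^d}\ \tfrac12\,\mathbb E\,(x^\top\theta-y)^2,\qquad x\sim\mathcal N(0,\Sigma),\qquad y\mid x\sim\mathcal N(x^\top\theta_\circ,\sigma^2).
$$

We assume $\sigma>0$ and $s_i:=\sqrt{\Sigma_{ii}}>0$. The matrix $\Sigma$ may be singular. With $\|\delta\|_\Sigma^2:=\delta^\top\Sigma\delta$, the root mean square error is

$$
F(\theta):=\big(\mathbb E(x^\top\theta-y)^2\big)^{1/2}=\sqrt{\sigma^2+\|\theta-\theta_\circ\|_\Sigma^2}.
$$

Stochastic gradient descent with weight decay $\lambda$ minimizes $\frac12F^2+\frac\lambda2\|\theta\|^2$. AdamW presents two difficulties. Its update is a ratio of two correlated averages of past gradients, and both remain random as the learning rate decreases. Moreover, the variance and the skewness of the gradient noise vary with $\theta$, so a model with a fixed noise law does not apply.

We show that AdamW nevertheless minimizes

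$$
J(\theta):=F(\theta)+R(\theta),\qquad R(\theta):=\sum_{i=1}^d s_i\int_0^{\theta^i}\chi^{-1}(\lambda t)\,dt,\qquad \|\theta\|_\infty\le\frac{\chi(1)}{\lambda}. \tag{1}
$$

Here $\chi$ is an odd increasing function on $[-1,1]$, defined in (6). It depends only on $\beta_1$, $\beta_2$ and the batch size. Thus the algorithm changes the data-fitting term as well as the regularizer.

**Main contributions.**

- We reduce the averaged update to the scalar function $\chi$ and prove that $\chi'>0$ whenever $\beta_1\le\beta_2$.
- We derive the objective (1), and show that the averaged dynamics is a gradient flow in the metric $\nabla^2F$ when $\Sigma$ is invertible.
- We prove almost sure convergence and mean-square rates for the discrete algorithm. No large batch, small weight decay or limit $\beta_2\to1$ is needed.
- We determine when the bias disappears with the label noise, and which risk minimizer is selected as $\lambda\to0$.

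**Organization.** Section 2 writes the update through causal kernels and establishes monotonicity. Section 3 constructs the objective, and Section 4 proves convergence. Section 5 describes the limit. Two averaging estimates are proved in the appendices.

### 1.1 Related work

**Implicit bias of decoupled weight decay.** The closest result is that of Xie and Li [17]. For $\beta_1\le\beta_2$, $\epsilon=0$ and full batches, any limit of AdamW is a KKT point of the loss on the cube $\|\theta\|_\infty\le1/\lambda$. Chen et al. [5] show that updates given by the gradient of a prescribed convex function minimize the loss plus a conjugate penalty. We use their construction, together with the duality-gap argument for generalized conditional gradient methods [1]. For AdamW no such convex function is prescribed, and its existence has to be proved.

**Averaged dynamics.** Dereich and Jentzen [8] introduced the averaged Adam vector field. They obtained rates under a local monotonicity hypothesis, which they verified for mean estimation with large batches. Bounds for strongly convex problems, with a residual bias term, appear in [7]. The ODE approximation is developed in [9], where it is noted that the field need not be gradient-like. These works concern Adam without decay. Wang and Ning [15, 16] study AdamW with $1-\beta_1$ and $1-\beta_2$ proportional to the learning rate, and their global stochastic results assume small weight decay. Diffusion approximations are given in [6].

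**Memory kernels and square-root losses.** Causal kernel representations of Adam appear in [8, 10, 11], and the moment comparison (2) appears in [8, 11]. Heredia [11] shows that causality prevents the unaveraged force from satisfying a weighted reciprocity condition. For memoryless sign methods on Gaussian data, normalization of the mean update by the root mean square error is known [14, 18]. The square-root loss is familiar from the square-root lasso [2]. Our averaging argument uses the Poisson equation method [3].

The new step is to show that a variational structure survives AdamW's random, history-dependent normalization under the true sampling noise.

## 2 AdamW as a causal memory operator

Let $Z_1,Z_2,\dots$ be independent batches, each of $b\ge1$ independent samples, and set

$$
G(\theta,Z):=\frac1b\sum_{(x,y)\in Z}x\,(x^\top\theta-y).
$$

Superscripts denote coordinates. Operations in the algorithm are coordinatewise.

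> **Algorithm 1: AdamW.** Start from $\theta_0$ and $m_0=v_0=0$. For $k\ge1$:
>
> 1. $g_k=G(\theta_{k-1},Z_k)$.
> 2. $m_k=\beta_1m_{k-1}+(1-\beta_1)g_k$ and $v_k=\beta_2v_{k-1}+(1-\beta_2)\,g_k\odot g_k$.
> 3. $u_k=\dfrac{m_k/(1-\beta_1^k)}{\sqrt{v_k/(1-\beta_2^k)}+\epsilon}$.
> 4. $\theta_k=(1-\lambda\alpha_k)\theta_{k-1}-\alpha_ku_k$.

Throughout, $\lambda>0$, $\epsilon\ge0$ and $0\le\beta_1<q:=\sqrt{\beta_2}<1$. We interpret $0/0$ as $0$. The stronger condition $\beta_1\le\beta_2$ is stated when needed.

Define the kernels $a_j:=(1-\beta_1)\beta_1^j$ and $w_j:=(1-\beta_2)\beta_2^j$ for $j\ge0$. For a real sequence $z=(z_0,z_1,\dots)$, put

$$
M(z):=\sum_ja_jz_j,\qquad N(z):=\Big(\sum_jw_jz_j^2\Big)^{1/2},\qquad U_\epsilon(z):=\frac{M(z)}{N(z)+\epsilon}.
$$

We work in the Hilbert space $\mathcal H$ with norm $N$. By Cauchy–Schwarz,

$$
\sum_ja_j|z_j|\le K\,N(z),\qquad K^2:=\sum_j a_j^2/w_j<\infty. \tag{2}
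$$

Let $z^{k,i}:=(g_k^i,\dots,g_1^i,0,0,\dots)$ be the gradient history of coordinate $i$. Then $u_k^i$ equals $U_\epsilon(z^{k,i})$ times a factor between $\sqrt{1-\beta_2^k}/(1-\beta_1^k)$ and $1/(1-\beta_1^k)$. Hence

$$
|u_k^i|\le\frac K{1-\beta_1},\qquad |u_k^i-U_\epsilon(z^{k,i})|\le Cq^k, \tag{3}
$$

with $C$ depending only on $\beta_1,\beta_2$.

**Lemma 1.** *We have $|U_\epsilon|\le K$. For $z,z'\in\mathcal H$ with $z\ne0$,*

$$
|U_\epsilon(z)-U_\epsilon(z')|\le2K\min\Big\{1,\frac{N(z-z')}{N(z)}\Big\},\qquad |U_\epsilon(z)-U_0(z)|\le K\min\Big\{1,\frac\epsilon{N(z)}\Big\}. \tag{4}
$$

*If $z$ has i.i.d. entries, then for every integer $n\ge1$,*

$$
\mathbb E\,N(z)^{-n/2}\le w_{n-1}^{-n/4}\big(\mathbb E|z_0|^{-1/2}\big)^n. \tag{5}
$$

*Proof.* Boundedness follows from (2). For (4), use

$$
U_\epsilon(z)-U_\epsilon(z')=\frac{M(z-z')+U_\epsilon(z')\,(N(z')-N(z))}{N(z)+\epsilon},\qquad U_0-U_\epsilon=\frac{\epsilon\,U_0}{N+\epsilon}.
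$$

For (5), use $N(z)\ge\sqrt{w_{n-1}}\prod_{j<n}|z_j|^{1/n}$ and independence. ∎

A Gaussian variable $Y$ with standard deviation $t$ satisfies $\mathbb E|Y|^{-1/2}\le Ct^{-1/2}$, whatever its mean. Given the features, $G^i(\theta,Z)$ is Gaussian with standard deviation at least $\sigma|x^i|/b$, where $x$ is the first feature vector of the batch. Therefore

$$
\sup_\theta\mathbb E|G^i(\theta,Z)|^{-1/2}<\infty .
$$

Following [8], define the averaged update by

$$
H_\epsilon^i(\theta):=\mathbb E\,U_\epsilon\big(G^i(\theta,Z_1),G^i(\theta,Z_2),\dots\big).
$$

The averaged dynamics is $\dot\theta=-H_\epsilon(\theta)-\lambda\theta$.

To compute it, let $A_j,B_j$, $j\ge0$, be independent Gamma variables with shape $b/2$ and scale $1$. For $\rho\in[-1,1]$, set

$$
z_j(\rho):=(1+\rho)A_j-(1-\rho)B_j,\qquad \chi(\rho):=\mathbb E\,U_0(z(\rho)). \tag{6}
$$

**Proposition 1.** *The function $\chi$ is odd, continuous on $[-1,1]$, and $C^1$ on $(-1,1)$. For every $\theta$,*

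$$
H_0^i(\theta)=\chi(\rho_i(\theta)),\qquad \rho_i(\theta):=\frac{\partial_iF(\theta)}{s_i}\in(-1,1). \tag{7}
$$

*Proof.* The residual $r=x^\top\theta-y$ has variance $F^2$, and

$$
\operatorname{Cov}(x^i,r)=(\Sigma(\theta-\theta_\circ))^i=F\,\partial_iF .
$$

Thus $\rho_i$ is the correlation of $x^i$ and $r$, and $|\rho_i|\le\|\theta-\theta_\circ\|_\Sigma/F<1$.

If $(\xi,\eta)$ is a standard Gaussian pair with correlation $\rho$, then $\xi\eta=\frac14(\xi+\eta)^2-\frac14(\xi-\eta)^2$, and the two squares are independent. So a sum of $b$ independent copies of $\xi\eta$ has the law of $z_0(\rho)$. Hence $G^i(\theta,Z)$ has the law of $(s_iF/b)\,z_0(\rho_i)$. Since $U_0$ is invariant under positive scaling, (7) follows.

Exchanging $A$ and $B$ shows that $\chi$ is odd. Continuity follows from (4) and bounded convergence.

Put $S_j:=A_j+B_j=\partial_\rho z_j$. Almost surely the first two entries of $z(\rho)$ have no common zero, so $\rho\mapsto U_0(z(\rho))$ is smooth. Its derivative is

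$$
N(z)^{-3}\sum_{j,k}a_jw_k\,z_k\,(S_jz_k-S_kz_j). \tag{8}
$$

By (2) and Cauchy–Schwarz, the absolute values of the terms in (8) sum to at most $2KN(S)/N(z)$.

Conditioning on the variables $\xi$ shows, as for $G^i$, that $\mathbb E|z_0(\rho)|^{-1/2}$ is locally bounded on $(-1,1)$. By (5) and Cauchy–Schwarz, $N(S)/N(z)$ is then bounded in $L^2$, locally uniformly in $\rho$. Fubini's theorem and uniform integrability show that $\chi$ is $C^1$, and that $\chi'$ is the termwise expectation of (8). ∎

An increase of $\rho$ raises every entry $z_j$. This does not imply that $U_0$ increases, since enlarging one entry may affect the denominator more than the numerator. We need the following property of the velocities $S_j$.

**Lemma 2.** *Fix $\rho\in(-1,1)$ and let $\tau(\xi):=\mathbb E[S_0\mid z_0=\xi]>0$. Then $\xi/\tau(\xi)$ is strictly increasing on $\mathbb R\setminus\{0\}$.*

*Proof.* For $\xi>0$, parametrize the line $z_0=\xi$ by $(1-\rho)B_0=\xi t$ and $(1+\rho)A_0=\xi(1+t)$, with $t>0$. On this line,

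$$
S_0=\xi\,\ell(t),\qquad \ell(t):=\frac{1+t}{1+\rho}+\frac t{1-\rho}.
$$

The conditional density of $t$ is proportional to $(t(1+t))^{b/2-1}e^{-\xi\ell(t)}$. Consequently,

$$
\frac d{d\xi}\,\frac{\tau(\xi)}\xi=-\operatorname{Var}\big(\ell(t)\mid z_0=\xi\big)<0.
$$

Exchanging $A_0$ with $B_0$ and $\rho$ with $-\rho$ shows that $|\xi|/\tau(\xi)$ also increases with $|\xi|$ on the negative half-line. Finally, $\xi/\tau(\xi)$ has the sign of $\xi$. ∎

**Theorem 1.** *If $\beta_1\le\beta_2$, then $\chi'(\rho)>0$ for every $\rho\in(-1,1)$ and every batch size $b$.*

*Proof.* Take expectations in (8). By independence, $\mathbb E[S_j\mid z]=\tau(z_j)$. The diagonal terms vanish, and grouping $(j,k)$ with $(k,j)$ gives

$$
\chi'(\rho)=\sum_{j<k}\mathbb E\,I_{jk}(z),\qquad I_{jk}(z):=\frac{\big(\tau(z_j)z_k-\tau(z_k)z_j\big)\big(a_jw_kz_k-a_kw_jz_j\big)}{N(z)^3}.
$$

Fix $j<k$ and write $P:=a_jw_k$ and $Q:=a_kw_j$. The hypothesis $\beta_1\le\beta_2$ gives $P\ge Q\ge0$.

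Let $z'$ be $z$ with entries $j$ and $k$ exchanged. Since $z'$ has the same law as $z$, it suffices to study $I_{jk}(z)+I_{jk}(z')$. This sum is symmetric under the exchange, so we may assume $\xi:=z_j<\eta:=z_k$, both nonzero. Put

$$
\phi:=N(z)^{-3},\qquad \phi':=N(z')^{-3},\qquad \Delta:=\tau(\xi)\eta-\tau(\eta)\xi .
$$

Lemma 2 gives $\Delta>0$. Moreover,

$$
\begin{aligned}
I_{jk}(z)+I_{jk}(z')&=\Delta\big[\phi\,(P\eta-Q\xi)+\phi'(Q\eta-P\xi)\big]\\
&=\Delta\big[(P-Q)(\phi\eta-\phi'\xi)+Q(\phi+\phi')(\eta-\xi)\big].
\end{aligned}
$$

We claim that $\phi\eta-\phi'\xi>0$. Note that $N(z')^2-N(z)^2=(w_j-w_k)(\eta^2-\xi^2)$, with $w_j>w_k$.

- If $0<\xi<\eta$, then $\phi>\phi'$, so $\phi\eta>\phi'\xi$.
- If $\xi<0<\eta$, then both $\phi\eta$ and $-\phi'\xi$ are positive.
- If $\xi<\eta<0$, then $\phi'>\phi$, so $\phi'|\xi|>\phi|\eta|$.

Hence $\mathbb E I_{jk}\ge0$, with strict inequality whenever $P>0$. This holds for $(j,k)=(0,1)$. ∎

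## 3 Variational formulation

The Jacobian $\partial_jH_0^i=\chi'(\rho_i)\,\partial_i\partial_jF/s_i$ is generally not symmetric, so $H_0$ is not a Euclidean gradient. Reciprocity is restored by a matrix weight.

**Proposition 2.** *Let*

$$
\Psi(\theta):=\sum_is_i\int_0^{\rho_i(\theta)}\chi(t)\,dt+\lambda\big(\langle\theta,\nabla F(\theta)\rangle-F(\theta)\big).
$$

*Then*

$$
\nabla\Psi=\nabla^2F\,(H_0+\lambda\theta),\qquad \frac{\sigma^2}{F^3}\,\Sigma\preceq\nabla^2F\preceq\frac1\sigma\,\Sigma .
$$

*Proof.* The identity follows from (7) and the chain rule. With $\delta=\theta-\theta_\circ$, we have $\nabla^2F=\Sigma/F-\Sigma\delta\delta^\top\Sigma/F^3$. The bounds follow from $0\preceq\Sigma\delta\delta^\top\Sigma\preceq\|\delta\|_\Sigma^2\,\Sigma$. ∎

When $\beta_1\le\beta_2$, Theorem 1 lets us invert $\chi$ and obtain a convex objective. Set

$$
\kappa:=\chi(1),\qquad \mathcal B:=\{\theta:\|\theta\|_\infty\le\kappa/\lambda\}.
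$$

**Proposition 3.** *Let $\beta_1\le\beta_2$. The function $J$ in (1) is strictly convex on $\mathcal B$. Its minimizer $\theta_\star$ lies in the interior of $\mathcal B$ and is the only zero of $H_0(\theta)+\lambda\theta$.*

*Proof.* The function $F$ is convex and $\chi^{-1}$ is strictly increasing, which gives strict convexity.

The continuous map $-H_0/\lambda$ sends $\mathbb R^d$ into the interior of $\mathcal B$, so it has a fixed point by Brouwer's theorem. Since $\chi$ is odd, every fixed point satisfies

$$
\partial_iJ=s_i\big(\rho_i+\chi^{-1}(\lambda\theta^i)\big)=0 .
$$

It is therefore the unique minimizer. ∎

The square root in (1) has a simple origin. Scale invariance removes the size of the residual and retains its correlation with each feature. Up to the factors $s_i$, these correlations are the partial derivatives of $F$.

## 4 Stability and convergence

We now return to Algorithm 1, including its bias correction and its stabilizer.

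**Assumptions.** The learning rates are deterministic, positive and nonincreasing, with $\lambda\alpha_1\le1$. Fix

$$
D\ge\max\Big\{\|\theta_0\|_\infty,\ \frac K{(1-\beta_1)\lambda}\Big\},\qquad \mathcal D:=[-D,D]^d .
$$

The iterate $\theta_k$ is a convex combination of $\theta_{k-1}$ and $-u_k/\lambda$. By (3), all iterates lie in $\mathcal D$, and $\|\theta_k-\theta_{k-1}\|\le C\alpha_k$.

Constants may depend on $\Sigma,\theta_\circ,\sigma,b,\beta_1,\beta_2,\lambda,D$. Unless stated otherwise, they do not depend on $k$, $\epsilon$ or the learning rates. We write $\mathbb E_k$ for expectation given $Z_1,\dots,Z_k$.

The next two lemmas are proved in Appendices A and B.

**Lemma 3.** *Each $H_\epsilon$ is Lipschitz on $\mathcal D$. On this set, $\|H_\epsilon-H_0\|\le C\epsilon$, and the Lipschitz constant of $H_\epsilon-H_0$ tends to $0$ as $\epsilon\to0$.*

**Lemma 4.** *Let $V$ have a Lipschitz gradient on $\mathcal D$, and put $\mathcal LV:=\langle\nabla V,H_\epsilon+\lambda\theta\rangle$. There are adapted variables $\Pi_k$ and predictable variables $\zeta_k\ge0$ such that $W_k:=V(\theta_k)-\alpha_{k+1}\Pi_k$ satisfies*

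$$
\mathbb E_{k-1}W_k\le W_{k-1}-\alpha_k\,\mathcal LV(\theta_{k-1})+\zeta_k, \tag{9}
$$

*and*

$$
\mathbb E\,\Pi_k^2\le C,\qquad \mathbb E\,\zeta_k\le C\delta_k,\qquad \delta_k:=\alpha_k^2+\alpha_kq^k+\alpha_k-\alpha_{k+1}.
$$

*Here $C$ also depends on the supremum and the Lipschitz constant of $\nabla V$. If $\mathcal LV\ge0$ and $\sum\alpha_k^2<\infty$, then almost surely $V(\theta_k)$ converges and $\sum_k\alpha_k\mathcal LV(\theta_{k-1})<\infty$.*

**Theorem 2.** *Let $\beta_1\le\beta_2$. There is $\epsilon_0>0$ such that, for every $\epsilon\in[0,\epsilon_0]$, the field $H_\epsilon(\theta)+\lambda\theta$ has exactly one zero $\vartheta_\epsilon$. It satisfies*

$$
\vartheta_0=\theta_\star=\arg\min_{\mathcal B}J,\qquad \|\vartheta_\epsilon-\theta_\star\|\le C\epsilon .
$$

*The iterates of Algorithm 1 have the following properties.*

1. **Almost sure convergence.** *If $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then $\theta_k\to\vartheta_\epsilon$ almost surely.*
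2. **Polynomial schedules.** *If $\alpha_k=\alpha_1k^{-p}$ with $0<p<1$, then $\mathbb E\|\theta_k-\vartheta_\epsilon\|^2\le C'\alpha_k$, where $C'$ also depends on $\alpha_1$ and $p$.*
3. **Constant learning rate.** *If $\alpha_k=\alpha$, then*
$$
\mathbb E\|\theta_k-\vartheta_\epsilon\|^2\le C(1-\lambda\alpha/2)^k+C\alpha .
$$

*Proof.* **A global Lyapunov function.** Let $\bar\rho:=\max_i\max_{\mathcal D}|\rho_i|<1$. Let $\tilde\chi$ agree with $\chi$ on $[-\bar\rho,\bar\rho]$, and continue it with slope $1$ outside this interval. By Theorem 1, $\tilde\chi$ is an odd, increasing, bi-Lipschitz bijection of $\mathbb R$.

By Brouwer's theorem, $-H_\epsilon/\lambda$ has a fixed point $\vartheta\in\mathcal D$. Set $e:=H_\epsilon-H_0$ and $c:=e(\vartheta)$. On $\mathbb R^d$ define

$$
R_c(\theta):=\sum_is_i\int_0^{\theta^i}\tilde\chi^{-1}(\lambda t+c^i)\,dt,\qquad J_c:=F+R_c,\qquad V:=J_c-J_c(\vartheta).
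$$

The function $J_c$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $\mu,L>0$ do not depend on $c$. The fixed-point equation reads $\lambda\vartheta^i+c^i=-\chi(\rho_i(\vartheta))$, so $\nabla J_c(\vartheta)=0$. Hence

$$
V(\theta)\ge\tfrac\mu2\|\theta-\vartheta\|^2,\qquad \|\nabla V(\theta)\|\le L\|\theta-\vartheta\|. \tag{10}
$$

For $\theta\in\mathcal D$, put $\bar\theta:=-(H_0(\theta)+c)/\lambda$. By (7), $\nabla R_c(\bar\theta)=-\nabla F(\theta)$. Thus $\bar\theta$ minimizes $\langle\nabla F(\theta),\cdot\rangle+R_c$. Using in turn the convexity of $R_c$, this minimality, and the convexity of $F$, we get

$$
\begin{aligned}
\langle\nabla V(\theta),\theta-\bar\theta\rangle
&\ge\langle\nabla F(\theta),\theta-\bar\theta\rangle+R_c(\theta)-R_c(\bar\theta)\\
&\ge\langle\nabla F(\theta),\theta-\vartheta\rangle+R_c(\theta)-R_c(\vartheta)\ \ge\ V(\theta).
\end{aligned}
$$

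Since $H_\epsilon(\theta)+\lambda\theta=\lambda(\theta-\bar\theta)+e(\theta)-e(\vartheta)$, the bounds (10) give

$$
\mathcal LV\ge\Big(\lambda-\frac{2L}\mu\operatorname{Lip}(e)\Big)V\ge\frac\lambda2V\quad\text{on }\mathcal D. \tag{11}
$$

The last inequality holds for all $\epsilon\le\epsilon_0$, with $\epsilon_0$ chosen by Lemma 3.

Every zero of $H_\epsilon+\lambda\theta$ lies in $\mathcal D$, so (11) shows that $\vartheta=:\vartheta_\epsilon$ is the only one. Proposition 3 gives $\vartheta_0=\theta_\star$. Finally, strong convexity yields

$$
\mu\|\vartheta_\epsilon-\theta_\star\|\le\|\nabla J_0(\vartheta_\epsilon)\|=\|\nabla J_0(\vartheta_\epsilon)-\nabla J_c(\vartheta_\epsilon)\|\le C\|c\|\le C\epsilon .
$$

**Proof of item (1).** By Lemma 4 and (11), almost surely $V(\theta_k)$ converges and $\sum\alpha_kV(\theta_{k-1})<\infty$. Since $\sum\alpha_k=\infty$, the limit is zero. Now apply (10).

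**Proof of item (2).** Put $\omega_k:=\mathbb EW_k$. Then $|\omega_k-\mathbb EV(\theta_k)|\le C\alpha_{k+1}$, and (9) and (11) give

$$
\omega_k\le(1-\lambda\alpha_k/2)\,\omega_{k-1}+C\delta_k. \tag{12}
$$

For the given schedule, $C\delta_k\le C_1\alpha_k^2$ for some $C_1$. Also $\alpha_{k-1}-\alpha_k\le\lambda\alpha_k^2/4$ for all large $k$. For such $k$ and any $C'\ge4C_1/\lambda$, the bound $\omega_{k-1}\le C'\alpha_{k-1}$ implies $\omega_k\le C'\alpha_k$. Choose $C'$ large enough to start the induction, and apply (10).

**Proof of item (3).** Here $\delta_k=\alpha^2+\alpha q^k$. Iterating (12) gives

$$
\omega_k\le(1-\lambda\alpha/2)^k\omega_0+C\alpha\Big(\frac2\lambda+\frac1{1-q}\Big).
$$

The claim again follows from (10). ∎

The contraction factor in item (3) does not involve $\Sigma$, although the constants do. A weaker conclusion holds on the whole range $\beta_1<\sqrt{\beta_2}$.

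**Corollary 1.** *Let $\beta_1<\sqrt{\beta_2}$, $\epsilon=0$ and $\Sigma\succ0$. If $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, then almost surely every accumulation point of $(\theta_k)$ is a critical point of $\Psi$.*

*Proof.* Put $n_k:=\|H_0(\theta_k)+\lambda\theta_k\|$. Proposition 2 and Lemma 4, applied to $\Psi$, give $\sum\alpha_kn_{k-1}^2<\infty$ almost surely. Since $|n_k-n_{k-1}|\le C\alpha_k$, we have

$$
|n_k^3-n_{k-1}^3|\le C(\alpha_kn_{k-1}^2+\alpha_k^3),
$$

which is summable. Thus $n_k$ converges, and its limit must be zero. ∎

The threshold $\epsilon_0$ in Theorem 2 cannot be chosen independently of the problem.

**Proposition 4.** *For every $\epsilon,\lambda>0$, every $b$ and all $\beta_1\le\beta_2$, there is a Gaussian regression problem with $d=2$ and $\sigma>0$ for which $H_\epsilon(\theta)+\lambda\theta$ has at least two zeros.*

*Proof.* For independent standard Gaussians $\xi_1,\xi_2,\xi_3$, set

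$$
r=2\xi_1,\qquad \tilde r=\xi_2,\qquad X_1=7\xi_1+8\xi_2+\xi_3,\qquad X_2=-5\xi_1-9\xi_2-\xi_3 .
$$

Then $X_1+X_2=r-\tilde r$. For a random variable $Y$, let $\Gamma(Y)$ be the mean of $U_\epsilon$ on an i.i.d. sequence of batch averages of $Y$. Put

$$
\phi_i(c):=\Gamma(cX_i\tilde r)-\Gamma(cX_ir),\qquad c>0 .
$$

Dominated convergence and Theorem 1 give

$$
\lim_{c\to\infty}\phi_1(c)=\chi\big(8/\sqrt{114}\big)-\chi\big(7/\sqrt{114}\big)>0,\qquad \lim_{c\to0}\frac{\epsilon\,\phi_2(c)}c=\mathbb E[X_2(\tilde r-r)]=1 .
$$

So each function $c\,\phi_i(c)$ is continuous, tends to $0$ at $0$, and takes a positive value. For small $t>0$, there are therefore $c_1,c_2>0$ with $c_i\phi_i(c_i)=\lambda t^2$. Define

$$
x^i:=\frac{c_iX_i}t,\qquad \theta^i:=-\frac{\Gamma(c_iX_ir)}\lambda,\qquad \tilde\theta^i:=-\frac{\Gamma(c_iX_i\tilde r)}\lambda,\qquad y:=x^\top\theta-tr .
$$

Then $\theta^i-\tilde\theta^i=t^2/c_i\ne0$, so the residuals at $\theta$ and $\tilde\theta$ are $tr$ and $t\tilde r$. Both points are zeros of the field. Finally, $\sigma>0$ because $\xi_1\notin\operatorname{span}(X_1,X_2)$. ∎

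## 5 Properties of the implicit objective

Throughout this section, $\beta_1\le\beta_2$.

### 5.1 Shape of the penalty

**Proposition 5.** *We have*

$$
\kappa<1,\qquad \frac4{\pi^2}\sqrt b\le\chi'(0)\le\sqrt b .
$$

*As $\beta_2\to1$ with $\beta_1$ and $b$ fixed,*

$$
\chi(\rho)\to\frac{\rho}{\sqrt{\rho^2+(1+\rho^2)/b}} .
$$

*Proof.* For $(m,n)\in\{(1,1),(2,1),(2,2)\}$, let $t_j:=\mathbb E[|z_j|^mN(z)^{-n}]$. With the exchange used in Theorem 1, for $j<k$,

$$
2(t_k-t_j)=\mathbb E\big[(|z_k|^m-|z_j|^m)(N(z)^{-n}-N(z')^{-n})\big]\ge0 .
$$

Since $\sum_{j\ge l}a_j=\beta_1^l\le\beta_2^l=\sum_{j\ge l}w_j$, summation by parts gives

$$
\sum_ja_jt_j\le\sum_jw_jt_j. \tag{13}
$$

The choice $(1,1)$ at $\rho=1$ yields $\kappa\le\mathbb E[\sum_jw_j|z_j|/N]<1$.

Now take $\rho=0$, so that $z_j=A_j-B_j$. The Gamma integration-by-parts formula $\mathbb E[A\varphi'(A)]=\mathbb E[(A-b/2)\varphi(A)]$, applied to $A_j$ and to $B_j$, gives $\mathbb E[S_j\,\partial_jU_0]=\mathbb E[z_jU_0]$. The entries are independent and symmetric, so

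$$
\chi'(0)=\sum_j\mathbb E[z_jU_0]=\sum_ja_j\,\mathbb E[z_j^2/N].
$$

By (13), this is at most $\mathbb EN\le\sqrt b$. For the lower bound, Cauchy–Schwarz gives $\mathbb E[z_j^2/N]\ge(\mathbb E|z_j|)^2/\sqrt b$. For a standard Gaussian vector $\xi\in\mathbb R^b$,

$$
\mathbb E|z_j|=\sqrt{2/\pi}\;\mathbb E\|\xi\|\ge\sqrt{2/(\pi b)}\;\mathbb E\|\xi\|_1=\tfrac2\pi\sqrt b .
$$

Finally, as $\beta_2\to1$, we have $N^2\to b^2\rho^2+b(1+\rho^2)$ in $L^2$, while $M$ is unchanged and has mean $b\rho$. Jensen's inequality and (13) with $(2,2)$ give $\mathbb EU_0^2\le1$, so we may pass to the limit in the expectation. ∎

Near the origin, the penalty is therefore a weighted ridge penalty:

$$
R(\theta)=\frac\lambda{2\chi'(0)}\sum_is_i(\theta^i)^2+o(\|\theta\|^2).
$$

Its strength is $\lambda/\sqrt b$ up to universal constants, for all $\beta_1\le\beta_2$.

### 5.2 A threshold for vanishing bias

The bias of ridge regression does not depend on $\sigma$. AdamW behaves differently.

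**Corollary 2.** *Let $\Sigma\succ0$. Put $\nu:=\|\Sigma^{-1/2}\nabla R(\theta_\circ)\|$ if $\theta_\circ\in\mathcal B$, and $\nu:=\infty$ otherwise. Then $\theta_\star\to\theta_\circ$ as $\sigma\to0$ if and only if $\nu\le1$. If $\nu<1$, then for every $\sigma>0$,*

$$
\mathbb E(x^\top\theta_\star-y)^2\le\frac{\sigma^2}{1-\nu^2}.
$$

*Proof.* Neither $R$ nor $\mathcal B$ depends on $\sigma$. As $\sigma\to0$, $J$ converges uniformly to the strictly convex function $\|\theta-\theta_\circ\|_\Sigma+R(\theta)$. If $\nu\le1$, its minimizer is $\theta_\circ$, because $R(\theta)\ge R(\theta_\circ)-\nu\|\theta-\theta_\circ\|_\Sigma$. Hence $\theta_\star\to\theta_\circ$.

Conversely, put $\delta:=\theta_\star-\theta_\circ$. Stationarity gives

$$
\|\Sigma^{-1/2}\nabla R(\theta_\star)\|=\|\delta\|_\Sigma/F(\theta_\star)<1 .
$$

Since $\nabla R$ is continuous on the closed set $\mathcal B$, convergence to $\theta_\circ$ forces $\nu\le1$.

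For the risk bound, monotonicity of $\nabla R$ gives

$$
\frac{\|\delta\|_\Sigma^2}{F(\theta_\star)}=-\langle\nabla R(\theta_\star),\delta\rangle\le-\langle\nabla R(\theta_\circ),\delta\rangle\le\nu\|\delta\|_\Sigma .
$$

Thus $F(\theta_\star)^2-\sigma^2\le\nu^2F(\theta_\star)^2$. ∎

Since $\nu\to0$ as $\lambda\to0$, one fixed positive weight decay gives nearly optimal relative risk at all noise levels.

On the other hand, (7) shows that $\theta_\star\to0$ as $\sigma\to\infty$. Changing $\sigma$ only adds a constant to $F^2$. So no objective of the form "mean square error plus a penalty independent of $\sigma$" describes AdamW on this family.

### 5.3 Small decay and large batches

**Corollary 3.** *As $\lambda\to0$, the point $\theta_\star$ converges to*

$$
\theta_\dagger:=\arg\min\Big\{\sum_i\sqrt{\Sigma_{ii}}\,(\theta^i)^2:\ \Sigma\theta=\Sigma\theta_\circ\Big\}.
$$

*As $b\to\infty$ with $\lambda$ fixed, every accumulation point of $\theta_\star$ minimizes the risk on $\{\|\theta\|_\infty\le1/\lambda\}$.*

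*Proof.* For small $\lambda$, we have $\theta_\dagger\in\mathcal B$ and $J(\theta_\star)\le\sigma+R(\theta_\dagger)$. Hence $R(\theta_\star)\le R(\theta_\dagger)$ and $F(\theta_\star)\to\sigma$. The convex functions $R/\lambda$ converge locally uniformly to the coercive function $\sum_is_i(\theta^i)^2/(2\chi'(0))$. So $\theta_\star$ stays bounded, and its only possible accumulation point is $\theta_\dagger$.

As $b\to\infty$, the sequence $z(\rho)/b$ converges in probability in $\mathcal H$ to the constant sequence $\rho$. Thus $\chi(\rho)\to\operatorname{sign}\rho$ and $\kappa\to1$. Moreover,

$$
\max_{\mathcal B}R=\frac{\sum_is_i}\lambda\int_0^1(\kappa-\chi(\rho))\,d\rho\to0 .
$$

Therefore $F(\theta_\star)\le F(\theta)+o(1)$ for every $\theta$ with $\|\theta\|_\infty<1/\lambda$. Since $\|\theta_\star\|_\infty<1/\lambda$, the claim follows. ∎

The second limit recovers the constraint found in [17]. The first selects among risk minimizers that this constraint does not distinguish.

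## 6 Conclusions

On Gaussian least squares, mini-batch AdamW performs penalized square-root regression. Its two memory kernels and its batch size enter the objective only through the increasing function $\chi$. This gives:

- an exact strictly convex objective for every batch size and all $\beta_1\le\beta_2$;
- global convergence of the discrete algorithm, with rates;
- a sharp condition for the bias to vanish with the label noise.

The results use fresh Gaussian samples and $\sigma>0$, and the constants are not explicit. The objective is exact at $\epsilon=0$. For $\epsilon>0$ we need a problem-dependent smallness condition, and Proposition 4 shows that uniqueness of the equilibrium can fail without it. We have not determined the largest range of $(\beta_1,\beta_2)$ on which $\chi$ is increasing.

## Appendix A: A corrector for the memory terms

Fix a coordinate $i$ and $\theta\in\mathcal D$. Under $\mathbb E_\theta$, let $Y_0,Y_1,\dots$ be independent copies of $G^i(\theta,Z)$. Both $\mathbb E_\theta Y_0^2$ and $\mathbb E_\theta|Y_0|^{-1/2}$ are bounded on $\mathcal D$.

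**Dependence on the parameter.** Regard each sample as a pair $(x,r)$, where $r\mid x\sim\mathcal N(x^\top(\theta-\theta_\circ),\sigma^2)$. The gradient is a function of these pairs that does not involve $\theta$.

The score of one pair is $x\,(r-x^\top(\theta-\theta_\circ))/\sigma^2$. It is centered, with mean squared norm $\operatorname{tr}\Sigma/\sigma^2$. Differentiating the Gaussian density and applying Cauchy–Schwarz gives, for every bounded measurable function $\varphi$ of $Y_0,\dots,Y_n$,

$$
\|\nabla_\theta\,\mathbb E_\theta\varphi\|\le C\sqrt{n+1}\,(\mathbb E_\theta\varphi^2)^{1/2}. \tag{14}
$$

**Loss of memory.** For $z\in\mathcal H$ and $n\ge1$, write $(Y_0,\dots,Y_{n-1},z)$ for the concatenated sequence. Define

$$
T_n(\theta,z):=\mathbb E_\theta\,U_\epsilon(Y_0,\dots,Y_{n-1},z),\qquad \Delta_n:=U_\epsilon(Y_0,\dots,Y_{n-1},z)-U_\epsilon(Y_0,\dots,Y_n,z).
$$

The two sequences in $\Delta_n$ are at distance at most $q^n(2N(z)+|Y_n|)$. Each has norm at least $\sqrt{w_0}\,|Y_0|$. Using (4), the inequality $\min\{1,t\}^2\le t^{1/2}$, and the independence of $Y_0$ and $Y_n$, we obtain

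$$
(\mathbb E_\theta\Delta_n^2)^{1/2}\le Cq^{n/4}(1+N(z)). \tag{15}
$$

By (4) and bounded convergence, $T_n(\theta,z)\to H_\epsilon^i(\theta)$. Hence

$$
T_l(\theta,z)-H_\epsilon^i(\theta)=\sum_{n\ge l}\mathbb E_\theta\Delta_n. \tag{16}
$$

**The Poisson equation.** Set

$$
h^i(\theta,z):=\sum_{l\ge1}\big(T_l(\theta,z)-H^i_\epsilon(\theta)\big)=\sum_{n\ge1}n\,\mathbb E_\theta\Delta_n .
$$

By (14) and (15), the series and its gradient converge uniformly in $\theta\in\mathcal D$, and

$$
|h^i(\theta,z)|+\|\nabla_\theta h^i(\theta,z)\|\le C(1+N(z)). \tag{17}
$$

Since $\mathbb E_\theta T_l(\theta,(Y_0,z))=T_{l+1}(\theta,z)$, we also have

$$
\mathbb E_\theta U_\epsilon(Y_0,z)-H_\epsilon^i(\theta)=h^i(\theta,z)-\mathbb E_\theta\,h^i(\theta,(Y_0,z)). \tag{18}
$$

**Proof of Lemma 3.** Take $l=1$ and $z=0$ in (16). Then (14) and (15) show that $H^i_\epsilon$ is Lipschitz. By (4) and (5),

$$
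|H_\epsilon^i-H_0^i|\le K\epsilon\,\mathbb E_\theta N(Y)^{-1}\le C\epsilon .
$$

On any sequence starting with $Y_0$, (4) bounds the $L^2$ norm of $U_\epsilon-U_0$ by $C\epsilon^{1/4}$. Subtract the versions of (16) for $\epsilon$ and for $0$, and apply (14) to each term. This gives

$$
\|\nabla(H_\epsilon^i-H_0^i)\|\le C\sum_{n\ge0}\sqrt{n+1}\,\min\{q^{n/4},\epsilon^{1/4}\}.
$$

The right-hand side tends to $0$ as $\epsilon\to0$. ∎

## Appendix B: Proof of the dissipation estimate

We prove Lemma 4. Define

$$
\Pi_k:=\sum_i\partial_iV(\theta_k)\,h^i(\theta_k,z^{k,i}).
$$

Since $\mathbb EN(z^{k,i})^2=\mathbb Ev_k^i\le C$, estimate (17) gives $\mathbb E\Pi_k^2\le C$.

**One step.** Apply (18) with $\theta=\theta_{k-1}$ and $z=z^{k-1,i}$, noting that $z^{k,i}=(g_k^i,z^{k-1,i})$. Multiply by $\partial_iV(\theta_{k-1})$ and sum over $i$. We then make two replacements.

- Replacing $U_\epsilon(z^{k,i})$ by $u_k^i$ costs at most $Cq^k$, by (3).
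- Replacing $\theta_{k-1}$ by $\theta_k$ in $\partial_iV(\cdot)\,h^i(\cdot,z^{k,i})$ costs at most $C\alpha_k(1+N(z^{k,i}))$, by (17).

The result is

$$
\mathbb E_{k-1}\langle\nabla V(\theta_{k-1}),u_k-H_\epsilon(\theta_{k-1})\rangle=\Pi_{k-1}-\mathbb E_{k-1}\Pi_k+e_k,
$$

where $e_k$ is predictable and $\mathbb E|e_k|\le C(\alpha_k+q^k)$. Smoothness of $V$ gives

$$
V(\theta_k)\le V(\theta_{k-1})-\alpha_k\langle\nabla V(\theta_{k-1}),u_k+\lambda\theta_{k-1}\rangle+C\alpha_k^2 .
$$

Combining the two displays proves (9), with

$$
\zeta_k:=C\alpha_k^2+\alpha_k|e_k|+(\alpha_k-\alpha_{k+1})\,|\mathbb E_{k-1}\Pi_k| .
$$

**Convergence.** Suppose $\mathcal LV\ge0$ and $\sum\alpha_k^2<\infty$. Then $\sum\mathbb E\zeta_k<\infty$. Also $\sum\mathbb E(\alpha_{k+1}\Pi_k)^2<\infty$, so $\alpha_{k+1}\Pi_k\to0$ almost surely. By (9),

$$
W_k+\sum_{j\le k}\alpha_j\mathcal LV(\theta_{j-1})-\sum_{j\le k}\zeta_j
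$$

is a supermartingale whose negative part is bounded in $L^1$. It converges almost surely by Doob's theorem [4].

Hence $V(\theta_k)+\sum_{j\le k}\alpha_j\mathcal LV(\theta_{j-1})$ converges. The first term is bounded and the second is nondecreasing, so both converge. ∎
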